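# THE LIMITS OF HIDDEN CONVEXITY: A CLASSIFICATION OF SMOOTH STATEWISE REGULARIZERS IN OFFLINE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distribution correction estimation (DICE) treats regularized policy optimization as a convex program over occupancies. SUNDER gives a sufficient condition for convexity to survive when states and actions are penalized separately. We determine how far such a condition can be weakened. We consider finite MDPs with a fixed discount $\gamma$ and full-support initial and data distributions, and all twice differentiable regularizers that act state by state on the density ratios. Such a regularizer is convex on every Bellman-flow polytope if and only if it is a statewise convex regularizer plus $\gamma$ times a joint $\Phi$-divergence minus the corresponding state divergence, for an admissible $\Phi$. For general data, the admissible $\Phi$ are the nonnegative multiples of $x\log x$. For data that satisfy the flow equations, they are exactly the generators of convex $\Phi$-entropies. When $\gamma$ is rational and the regularizer has positive curvature in the policy, a trichotomy follows. Either the DICE dual is always exact, or it can have a gap but a sequence of DICE problems reaches the optimum at rate $O(1/k)$, or estimating the optimum to within some additive constant is NP-hard.

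## 1 INTRODUCTION

DICE methods optimize an occupancy measure subject to the Bellman-flow equations, and then remove the occupancy by duality (Lee et al., 2021). SUNDER (Anonymous, 2027) extends this approach to separate state and policy penalties. Its Proposition 1, on hidden convexity, applies when the state objective is concave and the policy divergence is weighted by the policy's own state occupancy.

However, natural objectives violate both requirements. Moving away from undesirable states gives a state divergence with the opposite sign. Averaging the policy penalty over dataset states, as behavior cloning does, changes the weighting. Failure of the known argument does not make these objectives intractable. The flow equations exclude many directions, so a regularizer can be nonconvex at individual states and still be convex on the feasible set.

How much convexity can the flow equations supply? We answer this for all smooth statewise regularizers, on finite MDPs with full-support initial and data distributions. Theorem 1 shows that they supply one kind of term, a $\Phi$-entropy of the time-reversed transition, and nothing else. Theorem 2 shows that, for rational discounts and regularizers with positive curvature in the policy, every regularizer beyond this boundary is NP-hard to optimize.

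The criterion is easy to evaluate. With a $\chi^2$ policy penalty and a smooth separable state objective, every violation of SUNDER's concavity hypothesis is NP-hard. With a KL policy penalty there is an exact amount of slack, but SUNDER's weighting is the only tractable one among positive smooth functions of the state ratio, unless P = NP. The data also matter. For $1<\beta\le1/\gamma$, the joint $\chi^2$-divergence minus $\beta$ times the state $\chi^2$-divergence is convex when the data are an occupancy, and NP-hard for general data.

The closest earlier results concern particular entropies. Neu et al. (2017) use convexity of the negative conditional entropy. Grytskyy et al. (2023) show that a mixture of action and state entropies is concave exactly for nonnegative weights, when directions are not restricted by the flow equations. Hoang et al. (2025) give a convex range for a difference of two joint KL divergences. Milosevic et al. (2026) combine flow balance with data processing to prove relative smoothness of the state entropy, which is the mechanism behind the KL case of our sufficient condition. Our main contribution is the converse for arbitrary smooth statewise regularizers, with matching hardness. The proof borrows the idea of a storage function from Willems (1972). The alternative between a convex program and MAX-CUT parallels the dichotomy of Thapper & Živný (2016) for finite-valued constraint problems.

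## 2 PRELIMINARIES

**Problem Setup and Notation.** Fix $\gamma\in(0,1)$. An *instance* is a finite MDP $(P,r,d_0)$ with $d_0>0$, together with a data distribution $q(s,a)>0$. Action sets may depend on the state. The polytope $\mathcal C_{\rm flow}$ consists of all $\rho\ge0$ with

$$\hat d(s'):=\sum_a\rho(s',a)=(1-\gamma)d_0(s')+\gamma\sum_{s,a}\rho(s,a)P(s'\mid s,a)\qquad\forall s'.$$

Write $\hat q$ for the state marginal of $q$ and $\mu_s=q(s,\cdot)/\hat q(s)$ for the behavior policy. The density ratios are $z_s=\rho(s,\cdot)/q(s,\cdot)$ and $w(s)=\hat d(s)/\hat q(s)=\mathbb E_{\mu_s}z_s$. The policy ratio $\pi/\mu$ is then $z/w$.

We study two classes of instances. The *general* class contains all of them. The *consistent* class requires $q\in\mathcal C_{\rm flow}$. Truncating or reweighting a buffer can destroy consistency.

**Statewise Regularizers.** A *statewise regularizer* specifies, for each number of actions $A\ge1$, a function $F(\mu,z)$ of a positive probability vector $\mu\in\mathbb R^A$ and a vector $z\in[0,\infty)^A\setminus\{0\}$. We always assume that $F$ is continuous with values in $(-\infty,+\infty]$, and that it is finite and $C^2$ in $z$ on $(0,\infty)^A$. The problem is

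$$\min_{\rho\in\mathcal C_{\rm flow}}U(\rho),\qquad U(\rho):=R(\rho)-\langle r,\rho\rangle,\qquad R(\rho):=\sum_s\hat q(s)F(\mu_s,z_s).\tag{1}$$

OptiDICE uses $F=\alpha\mathbb E_\mu f(z)$, and Opt-SUNDER uses $F=\beta f(w)+\alpha w\,\mathbb E_\mu f(z/w)$. We call $F$ *statewise convex* if every $F(\mu,\cdot)$ is convex. We call it *hidden convex* for a class if $R$ is convex on $\mathcal C_{\rm flow}$ for every instance in that class. By continuity, either property need only be checked at positive vectors.

A *cell* is a triple $c=(\mu,z,\zeta)$ with $z>0$ and a direction $\zeta\in\mathbb R^A$. For a cell we write

$$w=\mathbb E_\mu z,\qquad y=\mathbb E_\mu\zeta,\qquad H(c)=\zeta^\top\nabla_z^2F(\mu,z)\zeta.$$

**DICE Duality.** Dualizing the flow equations gives

$$\sup_V\ \inf_\rho\ \Big\{U(\rho)-\langle\gamma PV-V,\rho\rangle-(1-\gamma)\mathbb E_{d_0}V\Big\},\tag{2}$$

where $\rho\ge0$ ranges over vectors with positive state marginals. The infimum separates over states, which is how DICE methods eliminate $\rho$. We say the dual is *exact* if (1) and (2) have the same value.

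## 3 CHARACTERIZING HIDDEN CONVEXITY

### 3.1 Why Can the Flow Equations Create Convexity?

State visitation can change only if earlier actions change. Curvature in the actions can therefore offset negative curvature in the states. To measure this, define

$$I_\Phi(\mu,z):=\gamma\,\mathbb E_\mu\Phi(z)-\Phi(\mathbb E_\mu z).$$

Its sum against $\hat q$ is $\gamma D_\Phi(\rho\|q)-D_\Phi(\hat d\|\hat q)$. At a state with one action it equals $-(1-\gamma)\Phi(w)$, which is concave for convex $\Phi$. The admissible generators for our two classes are

$$\mathcal P_{\rm gen}=\{\kappa\,x\log x:\kappa\ge0\},$$

$$\mathcal P_{\rm con}=\{\Phi\in C^2(0,\infty):\ \Phi''\equiv0,\ \text{or }\Phi''>0\text{ and }1/\Phi''\text{ is concave}\}.$$

Note that $\mathcal P_{\rm gen}\subset\mathcal P_{\rm con}$. The larger set is the classical family for which the $\Phi$-entropy $\mathrm{Ent}_\Phi(Z)=\mathbb E\Phi(Z)-\Phi(\mathbb EZ)$ is convex in $Z$ (Latała & Oleszkiewicz, 2000; Chafaï, 2004). Indeed, $h(z,\zeta)=\Phi''(z)\zeta^2$ is convex, because $\zeta^2/t$ is jointly convex and nonincreasing in $t>0$. The second derivative of $\mathrm{Ent}_\Phi$ in direction $\dot Z$ is $\mathbb Eh(Z,\dot Z)-h(\mathbb EZ,\mathbb E\dot Z)\ge0$.

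**Proposition 1 (Backward Entropy).** *In either class, if $\Phi$ is admissible, then $\sum_s\hat q(s)I_\Phi(\mu_s,z_s)$ is convex on the positive part of $\mathcal C_{\rm flow}$.*

*Proof.* Suppose first that $q$ is consistent. For each $s'$, let $Z_{s'}$ equal $z_s(a)$ with probability $\gamma q(s,a)P(s'\mid s,a)/\hat q(s')$, and equal $1$ with probability $(1-\gamma)d_0(s')/\hat q(s')$. These probabilities sum to one and do not depend on $\rho$. For feasible $\rho$ we have $\mathbb EZ_{s'}=w(s')$, so

$$\sum_s\hat q(s)I_\Phi(\mu_s,z_s)=\sum_{s'}\hat q(s')\,\mathrm{Ent}_\Phi(Z_{s'})-(1-\gamma)\Phi(1).$$

Each $Z_{s'}$ is affine in $\rho$, which proves convexity. For general $q$ and $\Phi=\kappa x\log x$, replacing $q$ by the behavior policy's occupancy changes the sum only by a linear function of $\rho$. □

### 3.2 No Other Source of Hidden Convexity

Call an admissible $\Phi$ a *certificate* for $F$ if $F(\mu,\cdot)-I_\Phi(\mu,\cdot)$ is convex on $(0,\infty)^A$ for every $\mu$. Equivalently, every cell satisfies

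$$H(c)\ \ge\ \gamma\,\mathbb E_\mu[\Phi''(z)\zeta^2]-\Phi''(w)\,y^2.\tag{3}$$

**Theorem 1 (Characterization).** *A statewise regularizer is hidden convex for the general class if and only if it has a certificate in $\mathcal P_{\rm gen}$. It is hidden convex for the consistent class if and only if it has a certificate in $\mathcal P_{\rm con}$.*

*Proof.* Sufficiency follows from Proposition 1. For necessity, assume that $F$ is hidden convex. We represent each cell by points $x_{c,a}$ of a convex set $X\subset\mathbb R^2$, with weights $p_{c,a}$, barycenter $x_c$, and normalized curvature $\tilde H(c)$:

| Class | $X$ | $x_{c,a}$ | $p_{c,a}$ | $x_c$ | $\tilde H(c)$ |
|---|---|---|---|---|---|
| Consistent | $(0,\infty)\times\mathbb R$ | $(z_a,\zeta_a)$ | $\mu_a$ | $(w,y)$ | $H(c)$ |
| General | $\{1\}\times\mathbb R$ | $(1,\zeta_a/z_a)$ | $\mu_az_a/w$ | $(1,y/w)$ | $H(c)/w$ |

The point $o=(1,0)$ represents initial mass.

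**Step 1: Assembling cells into an MDP.** Fix a finite set $E$ of cells. Suppose that nonnegative numbers $m_c$, $n_{c'}$ and $n_{c,a,c'}$, indexed by $c,c'\in E$, satisfy

$$\sum_{c'}n_{c,a,c'}=\gamma m_cp_{c,a},\qquad m_{c'}(1,x_{c'})=n_{c'}(1,o)+\sum_{c,a}n_{c,a,c'}(1,x_{c,a}).\tag{4}$$

We claim that $\sum_cm_c\tilde H(c)\ge0$.

Discard the cells of zero mass, and, if any cell remains, scale so that $\sum m_c=1$. Summing the first coordinates in (4) gives $\sum n_{c'}=1-\gamma$. Use the cells as states, with

$$d_0(c')=\frac{n_{c'}}{1-\gamma},\qquad P(c'\mid c,a)=\frac{n_{c,a,c'}}{\gamma m_cp_{c,a}}.$$

Define three vectors by $(q_0,\rho,\dot\rho)(c,a)=m_cp_{c,a}(1,x_{c,a})$. The three coordinates of (4) say that $q_0$ and $\rho$ are occupancies and that $\dot\rho$ solves the homogeneous flow equations. Take $q=q_0$ in the consistent class and $q(c,a)=m_c\mu_a/w$ in the general class. In both cases, state $c$ has behavior policy $\mu$, ratio $\rho/q=z$, and direction $\dot\rho/q=\zeta$. The second derivative of $R$ at $\rho$ along $\dot\rho$ is therefore $\sum_cm_c\tilde H(c)$.

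Two adjustments make this a valid instance. In the general class, $q$ may not sum to one. Multiply $q,d_0,\rho,\dot\rho$ by a small common factor, and give the remaining data mass and initial mass to a new absorbing state. This preserves the sign of the second derivative.

In either class, $d_0$ may have zeros. Mix it with the uniform distribution, with weight $\epsilon$. Mix $\rho$, and also $q$ in the consistent class, with the behavior occupancy from the uniform start, with the same weight. The behavior policy is unchanged and $\dot\rho$ remains a feasible direction. Hidden convexity makes the second derivative nonnegative, and $\epsilon\to0$ proves the claim.

**Step 2: A convex storage function.** By Farkas' lemma, the equations in (4) have multipliers, namely real numbers $t_{c,a}$ and affine functions $\ell_c$ on $\mathbb R^2$, such that

$$t_{c,a}\ge\ell_{c'}(x_{c,a}),\qquad\ell_{c'}(o)\le0,\qquad\tilde H(c)\ge\gamma\sum_ap_{c,a}t_{c,a}-\ell_c(x_c)$$

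for all $c,a,c'$. The convex function $h=\max_{c\in E}\ell_c$ then satisfies, for every $c\in E$,

$$h(o)\le0,\qquad\tilde H(c)\ge\gamma\sum_ap_{c,a}h(x_{c,a})-h(x_c).\tag{5}$$

**Step 3: One function for all cells.** Fix a point $x=(z,\zeta)\in X$ and put $x'=(1/z,-\zeta/z)\in X$. Applied to the one-action cells at $x$ and $x'$, inequality (5) bounds $h(x)$ and $h(x')$ below by multiples of $\zeta^2$. The two-action cell with points $x,x'$ and weights $\frac1{1+z},\frac z{1+z}$ has barycenter $o$. It bounds their weighted average above by a multiple of $\zeta^2$. Hence, whenever $E$ contains these three cells,

$$|h(z,\zeta)|\le b(z)\zeta^2,\tag{6}$$

where $b(z)$ depends only on $F,\gamma,z$.

Take a pointwise limit of the functions from Step 2 along an ultrafilter containing every set $\{E:E\supseteq E_0\}$ with $E_0$ finite. By (6), the limit is finite. It is convex on $X$ and satisfies (5) for every cell.

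Let $\mathcal H$ be the set of all such functions. It is nonempty, convex and closed under pointwise limits, so (6) makes it compact in $\mathbb R^X$. The maps

$$(T_th)(z,\zeta)=t^{-2}h(z,t\zeta),\qquad t\ne0,$$

are continuous and linear, and they commute. They preserve $\mathcal H$, since multiplying a cell's direction by $t$ multiplies $\tilde H$ by $t^2$. The Markov–Kakutani theorem states that commuting continuous affine self-maps of a nonempty compact convex subset of a locally convex Hausdorff space have a common fixed point. Together with (6), it gives $h\in\mathcal H$ of the form $h(z,\zeta)=k(z)\zeta^2$. Convexity implies $k\ge0$.

**Step 4: Identifying the generator.** In the general class, $k$ is a single number $\kappa$. Multiplying (5) by $w$ gives

$$H(c)\ge\kappa\big(\gamma\,\mathbb E_\mu[\zeta^2/z]-y^2/w\big),$$

which is (3) for $\Phi=\kappa x\log x$.

In the consistent class, suppose that $k(z_0)=0$ for some $z_0$. Every $(z,\zeta)\in X$ equals $\theta(z_0,\zeta/\theta)+(1-\theta)(z_1,0)$ for a small $\theta>0$ and some $z_1>0$. Convexity then gives $k\equiv0$.

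Otherwise $k>0$. Let $(z,\zeta)$ be a convex combination of the points $(z_i,1/k(z_i))$, $i=1,2$. Convexity gives $k(z)\zeta^2\le\zeta$, that is, $1/k(z)\ge\zeta$. Thus $1/k$ is concave, and hence continuous. In both cases we choose $\Phi$ with $\Phi''=k$, and (5) becomes (3). □

## 4 COMPUTATIONAL LIMITS

### 4.1 A Trichotomy

Nonconvexity alone does not rule out efficient optimization. We now show that it does, unless P = NP, under the following condition:

**(P)** $H(\mu,z,\zeta)>0$ whenever $\zeta\ne0$ and $\mathbb E_\mu\zeta=0$.

This says that the regularizer has positive curvature in the policy at fixed state occupancy. It holds for OptiDICE and Opt-SUNDER whenever $\alpha>0$ and $f''>0$.

**Theorem 2 (Trichotomy).** *Fix a rational $\gamma$, one of the two classes, and a statewise regularizer $F$ satisfying (P). Exactly one of the following cases holds.*

*(a) $F$ is statewise convex. Then the DICE dual is exact on every instance.*

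*(b) $F$ is not statewise convex but has a certificate $\Phi$. Then the DICE dual is not exact on some consistent instance. However, $F^+=F+(1-\gamma)\Phi(w)$ is statewise convex. On any instance of the class, start from a positive occupancy $\rho_0$, and let $\rho_{k+1}$ solve (1) with regularizer $F^+$ and reward $r+(1-\gamma)\Phi'(w_k)$, where $w_k$ is the state ratio of $\rho_k$. For every minimizer $\rho^\star$ of $U$ and every $k\ge1$,*

$$U(\rho_k)-U(\rho^\star)\le D(\rho^\star,\rho_0)/k,$$

*where $D$ is the Bregman divergence of $\rho\mapsto(1-\gamma)\sum_s\hat q(s)\Phi(w(s))$.*

*(c) $F$ has no certificate. Then, for some $\varepsilon>0$, estimating the value of (1) to within $\varepsilon$ is NP-hard on explicitly given rational instances of the class. This holds even when the rewards, the number of actions per state, and the ratios $\rho/q$ of all policies are bounded by constants. These constants and $\varepsilon$ depend only on $F$, $\gamma$ and the class.*

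*Proof of (a) and of convergence in (b).* In case (a), the objective is convex, the constraints are affine, and a strictly positive feasible point exists. Strong duality follows (Rockafellar, 1970, Theorem 28.2).

In case (b), $F^+=(F-I_\Phi)+\gamma\,\mathrm{Ent}_\Phi(z)$ is statewise convex. The update minimizes $U(\rho)+D(\rho,\rho_k)$, so it is the Bregman proximal method of Chen & Teboulle (1993). Since $U$ is convex on $\mathcal C_{\rm flow}$ and $w>0$ there, the optimality condition gives

$$U(\rho_{k+1})-U(\rho)\le D(\rho,\rho_k)-D(\rho,\rho_{k+1})-D(\rho_{k+1},\rho_k)$$

for every feasible $\rho$. Taking $\rho=\rho_k$ shows that $U(\rho_k)$ is nonincreasing. Taking $\rho=\rho^\star$ and summing gives the rate. □

### 4.2 Concave States and the Duality Gap

Both negative claims use a state whose optimized cost is concave in its occupancy.

**Lemma 1 (Concave State).** *Suppose that $F$ satisfies (P) and is not statewise convex. There are a rational $\mu$, rewards $r_a$, and rationals $w_0>\delta>0$ such that*

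$$C(w):=\min\{F(\mu,z)-\mathbb E_\mu[rz]:\ z\ge0,\ \mathbb E_\mu z=w\}$$

*is finite and continuous on $(0,\infty)$, and is $C^2$ with $C''<0$ on $[w_0-\delta,w_0+\delta]$.*

*Proof.* A strict violation of convexity survives small changes of $\mu$. Hence some cell with rational $\mu$ and $z$ has $H<0$. By (P), its direction can be scaled so that $\mathbb E_\mu\zeta=1$. Put $w_0=\mathbb E_\mu z$ and $r_a=\partial_aF(\mu,z)/\mu_a$.

Finiteness and continuity of $C$ follow by minimizing over the compact policy simplex. By (P), $F$ is convex on each slice $\mathbb E_\mu z'=w$. A positive $z'$ is therefore optimal whenever

$$\partial_aF(\mu,z')-\mu_ar_a=\lambda\mu_a\quad\forall a,\qquad\mathbb E_\mu z'=w.$$

At $w_0$, the pair $(z,0)$ solves this system, and (P) makes its Jacobian nonsingular. The implicit function theorem gives a $C^1$ solution nearby. Since $C'=\lambda$, the function $C$ is $C^2$ there. Finally, the feasible point $z+t\zeta$ gives $C(w_0+t)\le C(w_0)+t^2H/2+o(t^2)$. Thus $C''(w_0)\le H<0$. □

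In the constructions below, we assign each state a positive *initial inflow* in place of $(1-\gamma)d_0$ and normalize at the end. Scaling all inflows and data masses together scales $U$ by the same factor. Unless stated otherwise, $q$ is the behavior occupancy. Unused flow goes to an absorbing one-action *sink*.

**Suppliers.** We need to send prescribed rational amounts $a>0$ of policy flow and $b>0$ of data flow into a target state. A *supplier* has initial inflow $\sigma$, no incoming transitions, two actions with rewards $0$ and $-M$, and behavior policy $(p,1-p)$. Action $i$ leads to the target with probability $\theta_i$ and otherwise to the sink. Choose a rational $p\in(0,1)$ with $pa<b$. For large rational $\sigma$, the equations

$$\gamma\sigma\theta_1=a,\qquad\gamma\sigma\big(p\theta_1+(1-p)\theta_2\big)=b$$

have a solution in $(0,1)^2$.

If action 2 is played with probability $t$, the target receives $a+O(t)$. The supplier's own cost is $\varphi(t)+\sigma Mt$, where $\varphi$ is bounded below and finite on $(0,1)$. For fixed $t_0\in(0,1)$, every $t\ge t_0$ costs at least $\sigma Mt_0/2-O(1)$ more than $t_0/2$ does. Consequently:

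> **(S)** If a fixed bounded function of $t$ is added to the supplier's cost, then for large $M$ only $t<t_0$ matters to the minimization.

*Proof of the gap in (b).* Take one concave state, all of whose actions lead to the sink. Give both states initial inflow $1$. Add a supplier with $a=Bw_0-1$ and $b=B-1$, for a large rational $B$. The instance is consistent, and the concave state has data mass $B$.

By (S), for large $M$ an optimal $\rho$ has $|w-w_0|\le\delta/2$ at the concave state, and its cost there is $BC(w)$. Form $\rho^\pm$ by replacing that state's coordinates with the minimizers for $w\pm\delta/2$. The midpoint of $\rho^+$ and $\rho^-$ is feasible. The terms involving $V$ in (2) therefore average to zero over these two vectors, so the dual value is at most

$$\tfrac12U(\rho^+)+\tfrac12U(\rho^-)=U(\rho)+B\Big[\tfrac12C(w+\tfrac\delta2)+\tfrac12C(w-\tfrac\delta2)-C(w)\Big]<U(\rho).\qquad\square$$

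### 4.3 Hardness Without a Certificate

*Proof of (c).* There is $\varepsilon_0>0$ such that estimating the maximum cut $\mathrm{MC}$ of a cubic graph on $N$ vertices to within $\varepsilon_0N$ is NP-hard (Berman & Karpinski, 1999). We reduce from this problem. All constants below are independent of the graph.

**Step 1: A vertex gadget with several optima.** By Theorem 1, some instance of the class has two positive occupancies that violate midpoint convexity of $R$. Fix their policies. Modify the instance so that every action exits it with probability $\tau>0$. Every policy then has total internal occupancy

$$T=\frac{1-\gamma}{1-\gamma+\gamma\tau}<1.$$

Use the new behavior occupancy as data in the consistent class, and $Tq$ in the general class. By continuity, the violation survives for small $\tau$ and under small perturbations within the class. We may thus take all probabilities rational. Let $K$ be the gadget's occupancy polytope and $\bar\rho$ the violating midpoint.

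Let $\check R$ be the convex envelope of $R$ on $K$, so $\check R(\bar\rho)<R(\bar\rho)$. Since $\bar\rho$ is positive, it lies in the relative interior of $K$. Choose the gadget's reward $r$ to be a subgradient of $\check R$ there. By compactness and Carathéodory's theorem, $\bar\rho$ is a convex combination of points $\rho_i$, with positive weights, whose $R$-values average to $\check R(\bar\rho)$. Every $\rho_i$ minimizes $R-\langle r,\cdot\rangle$ on $K$, and they are not all equal.

Let $W\ge0$ be $R-\langle r,\cdot\rangle$ minus its minimum on $K$. Choose a state-action pair $j$ whose occupancy is not constant on the compact set $\{W=0\}$. Let $m^-<m^+$ be its extreme values on that set, and put $\Delta=m^+-m^-$.

**Step 2: Connecting the gadgets.** Since $\Phi=0$ is not a certificate, Lemma 1 applies. Fix a rational $B\ge1/\delta$ with $B\min(1,w_0)>2$. A small rational $\eta\in(0,\tau/3]$ will be chosen below.

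Take one gadget for each vertex $v$. Write $\rho_v$ for its occupancy and $m_v=\rho_v(j)$. For each orientation $(u,v)$ of each edge, add a concave state $s_{uv}$ with initial inflow $\gamma\eta$, all of whose actions lead to the sink. It is fed as follows:

- Pair $j$ of gadget $u$ leads to $s_{uv}$ with probability $\eta$.
- Every pair other than $j$ in gadget $v$ leads to $s_{uv}$ with probability $\eta$.
- A private supplier has $a=\gamma\eta(Bw_0-T-1)$ and $b=\gamma\eta(B-T-1)$.

Each gadget pair sends its remaining exit probability $\tau-3\eta$ to the sink. The sink has initial inflow $\Lambda N$ and reward $\partial_zF(1,1)$.

Outside the gadgets, $q$ is the behavior occupancy. The instance is therefore consistent whenever the gadget is, and in both classes $q$ has the same total mass as every occupancy. Under the behavior policy all $m_v$ agree, so $\hat q(s_{uv})=\gamma\eta B$. When its supplier plays action 1,

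$$w(s_{uv})=w_0+(m_u-m_v)/B\in[w_0-\delta,w_0+\delta].$$

**Step 3: The ideal cost encodes the cut.** For now, fix all suppliers at action 1 and omit the costs of the suppliers and the sink. The policy at $s_{uv}$ affects no other state, so its optimized cost is $\gamma\eta B\,C(w(s_{uv}))$. Up to an additive term proportional to $N$, the total cost is

$$\Psi=\sum_vW(\rho_v)+\eta\sum_{\text{edges }\{u,v\}}\Gamma(m_u-m_v),$$

where $\Gamma(t)=\gamma B\,[C(w_0+t/B)+C(w_0-t/B)-2C(w_0)]$.

On $[-T,T]$, the function $\Gamma$ is even, strictly concave and $L$-Lipschitz for some $L$, with $\Gamma(0)=0$. Hence $\Gamma_0:=-\Gamma(\Delta)>0$, and $\Gamma(t)\ge-\Gamma_0|t|/\Delta$ for $|t|\le\Delta$. Assigning zeros of $W$ with $m_v=m^\pm$ according to a maximum cut gives

$$\min\Psi\le-\eta\Gamma_0\mathrm{MC}.$$

For the reverse bound, let $\bar m_v$ be the projection of $m_v$ onto $[m^-,m^+]$, and put $e_v=|m_v-\bar m_v|\le1$. A uniformly random threshold in this interval separates $u$ from $v$ with probability $|\bar m_u-\bar m_v|/\Delta$. These probabilities sum over the edges to at most $\mathrm{MC}$. Since every degree is three,

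$$\Psi\ge-\eta\Gamma_0\mathrm{MC}+\sum_v\big[W(\rho_v)-3\eta Le_v\big].$$

Put $\xi=\varepsilon_0\Gamma_0/(12L)$. By compactness, there is $c_\xi>0$ such that $W(\rho_v)\ge c_\xi$ whenever $e_v\ge\xi$. Choose $\eta\le c_\xi/(3L)$. Every bracket is then at least $-3\eta L\xi$, and so

$$|\min\Psi+\eta\Gamma_0\mathrm{MC}|\le\varepsilon_0\eta\Gamma_0N/4.\tag{7}$$

**Step 4: Restoring the suppliers and the sink.** Under all policies, $w(s_{uv})$ stays in a fixed compact subset of $(0,\infty)$. If its supplier plays action 2 with probability $t$, the optimized cost at $s_{uv}$ changes by at most $e(t)$. Here $e$ is bounded, tends to zero with $t$, and is independent of the graph and the other policies. By (S),

$$\inf_t\,[\varphi(t)+\sigma Mt\pm e(t)]-\inf_t\,[\varphi(t)+\sigma Mt]\longrightarrow0\qquad(M\to\infty).$$

The $3N$ suppliers thus add a graph-independent multiple of $N$ to the optimum, with an error per vertex that vanishes as $M\to\infty$.

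At the sink, $\hat q$ is a fixed multiple of $N$ and is at least $\Lambda N$, while $|\hat d-\hat q|=O(N)$ uniformly in $\Lambda$. The reward cancels the linear term of the Taylor expansion of $F(1,\cdot)$ at $1$. The sink's cost is therefore a fixed multiple of $N$ plus $O(N/\Lambda)$.

For large integer constants $M$ and $\Lambda$, inequality (7) now gives a constant $c_0$ with

$$|\min U-c_0N+\eta\Gamma_0\mathrm{MC}|\le\varepsilon_0\eta\Gamma_0N/2.$$

The total mass is $ZN$ for a rational constant $Z$. Normalize by it and set $\varepsilon=\varepsilon_0\eta\Gamma_0/(8Z)$. Rounding the finitely many reward values to rationals within $\varepsilon$ changes the optimum by at most $\varepsilon$. An $\varepsilon$-accurate estimate of the rounded optimum, together with fixed rational approximations of $c_0$ and $\Gamma_0$, then determines $\mathrm{MC}$ to within $\varepsilon_0N$.

The instance has $O(N)$ states and is built from finitely many fixed components, so its rewards and action counts are bounded. Before normalization, each pair outside the sink has bounded occupancy and data mass bounded away from zero. The sink's ratio is also bounded. This bounds $\rho/q$ for every policy. □

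### 4.4 Instantiations

Table 1 evaluates the criterion for four families, all of which satisfy (P). Here $\alpha>0$ and $\beta\in\mathbb R$. The functions $f,g,\omega$ are $C^2$ on $(0,\infty)$, with $f''>0$ and $\omega>0$, and $f(0)$ is defined as a limit. We write $c_f=\inf_{u>0}uf''(u)$. Derivations are in Appendix A.

**Table 1:** Necessary and sufficient conditions. For rational $\gamma$, failure of a condition in either of the last two columns implies NP-hardness for that class.

| | $F(\mu,z)$ | Dual always exact | Hidden convex, general data | Hidden convex, consistent data |
|---|---|---|---|---|
| 1 | $g(w)+\alpha w\,\mathbb E_\mu f(z/w)$ | $g$ convex | $\inf_w wg''(w)\ge-\alpha c_f\frac{1-\gamma}\gamma$ | Same as general |
| 2 | $g(w)+\omega(w)\,\mathrm{KL}(\pi\Vert\mu)$ | $\omega\propto w$, and row 1 | $\omega\propto w$, and row 1 | Same as general |
| 3a | $\mathbb E_\mu z^\nu-\beta w^\nu$, $1<\nu\le2$ | $\beta\le1$ | $\beta\le1$ | $\beta\le1/\gamma$ |
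| 3b | $\mathbb E_\mu z^\nu-\beta w^\nu$, $\nu>2$ | $\beta\le0$ | $\beta\le0$ | $\beta\le0$ |
| 4 | $\alpha\,\mathrm{KL}(\mu\Vert\pi)-\beta\log w$ | $\beta\ge\alpha$ | $\beta\ge\alpha$ | $\beta\ge\alpha$ |

Row 1 is SUNDER with the separable state objective $G=-\mathbb E_{\hat q}\,g(w)$. Its concavity hypothesis is exactly what the dual (2) requires. The additional room for optimization is set by $c_f$, which is $1$ for KL and $0$ for $\chi^2$.

Row 2 shows that averaging the KL penalty over dataset states ($\omega\equiv1$) is NP-hard however strong the state penalty $g$ is. Row 3a separates the two data classes. Row 4 is the behavior-cloning log-loss plus a reverse state divergence. It becomes convex exactly when the state coefficient reaches that of the joint divergence.

## 5 CONCLUSION

For smooth statewise regularizers on full-support finite instances, all convexity that the flow equations guarantee comes from a backward $\Phi$-entropy. Under (P), and with a rational discount, this identifies the regularizers handled by one DICE dual and those handled by a sequence of such problems. All remaining ones are NP-hard.

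**Limitations and Future Work.** The results concern population-level optimization, and the hardness constants are not explicit. The hard instances use stochastic transitions and rewards whose bound depends on $F$ and $\gamma$. The bound in Theorem 2(b) counts exact subproblem solutions. The classification does not cover nonseparable state objectives or the transition-level terms that SUNDER uses for learning from observations.

## A DERIVATIONS OF THE INSTANTIATIONS

The proofs of Theorem 2(a) and of the duality gap use neither a certificate nor rationality of $\gamma$. Under (P), the dual is therefore always exact if and only if $F$ is statewise convex.

For the other columns, let $\Phi$ be a certificate and put $k=\Phi''$. A one-action cell in (3) gives

$$\partial_z^2F(1,w)\ge-(1-\gamma)k(w).\tag{8}$$

Next fix $x,w>0$. For small $p$, consider the cell $c_p$ with

$$\mu=(p,1-p),\qquad z=\Big(x,\frac{w-px}{1-p}\Big),\qquad\zeta=\Big(1,-\frac p{1-p}\Big).$$

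It has $y=0$, so (3) gives

$$\gamma k(x)\le\liminf_{p\to0}H(c_p)/p.\tag{9}$$

### A.1 Separable SUNDER Objectives

With $u=z/w$,

$$H=g''(w)y^2+\frac\alpha w\,\mathbb E_\mu\big[f''(u)(\zeta-uy)^2\big].$$

Thus $F$ is statewise convex exactly when $g$ is convex. For any $x,u>0$, taking $w=x/u$ in (9) gives $\gamma xk(x)\le\alpha uf''(u)$. Hence $xk(x)\le\alpha c_f/\gamma$, and (8) gives the condition in row 1.

Conversely, for $\Phi=(\alpha c_f/\gamma)\,x\log x$,

$$F-I_\Phi=\Big[g(w)+\alpha c_f\tfrac{1-\gamma}\gamma\,w\log w\Big]+\alpha w\,\mathbb E_\mu\big[f(u)-c_fu\log u\big].$$

The first term is convex under that condition. The second is a sum of perspectives of a convex function.

### A.2 Reweighted KL Penalties

Put $\psi(w)=\omega(w)/w$. Take $\mu=(p,1-p)$ and use the coordinates $x_a=\mu_az_a$, so that $w=x_1+x_2$. Near a fixed positive $x$, the regularizer is $\log(1/p)\,x_1\psi(w)$ plus a function whose Hessian stays bounded as $p\to0$. The direction $(t,1-t)$ in these coordinates has $y=1$ and

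$$H=\log(1/p)\,\big[2t\psi'(w)+x_1\psi''(w)\big]+O(1).$$

If $\psi'(w)\ne0$, a suitable fixed $t$ makes this tend to $-\infty$. That contradicts the bound $H\ge-k(w)$ from (3). Thus $\psi$ is a constant $\alpha$, and row 1 applies with $c_f=1$.

### A.3 Differences of Power Divergences

Inequality (9) reads $\gamma k(x)\le\nu(\nu-1)x^{\nu-2}$. With (8), it gives $\beta\le1/\gamma$.

Let $1<\nu\le2$. The generator $\Phi=x^\nu/\gamma$ lies in $\mathcal P_{\rm con}$, and $F-I_\Phi=(1/\gamma-\beta)w^\nu$. This settles the consistent class. In the general class, $k(x)=\kappa/x$, and letting $x\to0$ forces $\kappa=0$. Hidden convexity then means statewise convexity. By (8) this requires $\beta\le1$, which suffices because $F=\mathrm{Ent}_{x^\nu}(z)+(1-\beta)w^\nu$.

Let $\nu>2$. If $k>0$, the bound makes $1/k(x)$ diverge as $x\to0$, which is impossible for a concave function. Thus $k\equiv0$. For $\mu=(\frac12,\frac12)$, $z=(t,2-t)$ and $\zeta=(1,0)$, we have $H\to-\beta\nu(\nu-1)/4$ as $t\to0$. So $\beta\le0$ is necessary. It is sufficient because both terms of $F$ are then convex.

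### A.4 Behavior-Cloning Penalties

Here $F=-\alpha\mathbb E_\mu\log z+(\alpha-\beta)\log w$, and (9) gives $\gamma k(x)\le\alpha/x^2$. A concave function cannot grow quadratically, so $k\equiv0$ and $F$ must be statewise convex. This holds if $\beta\ge\alpha$. If $\beta<\alpha$, the direction $\zeta_a=z_a^2$ gives

$$H=\mathbb E_\mu z^2\,\Big[\alpha-(\alpha-\beta)\frac{\mathbb E_\mu z^2}{w^2}\Big].$$

This is negative for some cell, because $\mathbb E_\mu z^2/w^2$ is unbounded over $(\mu,z)$.
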